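\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distributed Randomized PageRank to Fixed Relative Accuracy\\
with $O(\log\log n)$ Transmissions per Page}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Update termination lets a web page fix its PageRank estimate and stop
communicating. We ask how few transmissions per page are then enough if each of
the $n$ pages must learn its own value within a given relative error. For fixed
error and fixed teleportation parameter, the best bounds known to us for
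algorithms that communicate over the links are of order $\log n$. We give a
randomized algorithm for pages with a common clock and reliable links. On any
web, with probability at least $1-1/n$, every page reaches the required accuracy
after sending $O(\log\log n)$ messages of $O(\log\log n)$ bits over its outgoing
links. The worst-case running time is optimal up to $O(\log\log n)$ additional
steps. Two worst-case lower bounds complement this result. Asynchronous
iteration started from zero needs order $\log\log n$ updates at some page, even
under the best schedule for the given web. Any deterministic protocol that uses
the outgoing links and is as fast as ours needs $\Omega(\log n/\log\log n)$
transmissions at some page.
\end{abstract}

\section{Introduction}

PageRank measures the importance of a web page by the importance of the pages
that link to it \cite{BP}. Because of the size of the web, it is attractive to
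let the pages compute their own values by exchanging messages over the links.
Ishii and Tempo \cite{IT} developed this approach with randomized schemes whose
time averages converge in the mean-square sense. Almost sure convergence was
shown in \cite{ZCF}, and exponentially convergent schemes were given in, e.g.,
\cite{DF,SI}.

To lower the communication load, Section~6 of \cite{IT} adapts the \emph{update
termination} of \cite{KHG}. A page whose estimate has settled announces it once
and then stays silent. The justification is an inequality for relative errors:
If a group of pages is frozen within relative error $\delta$ of the true values,
then the equilibrium of the other pages is also within relative error $\delta$.
The saving in communication is not quantified there. This leads to the question
of the present paper:
\begin{quote}
If every page is to learn its value within relative error $\eps$, how many times
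does the busiest page have to transmit?
\end{quote}

Let $\eps$ and the teleportation parameter $m$ be fixed, and let $n$ be the
number of pages. A value can be as small as $m/n$. The exponential error bounds
for the power method and for the schemes of \cite{DF,SI} thus give at best order
$\log n$ transmissions per page. The random walk algorithm of \cite{DMPU} for
directed graphs takes $O(\log n)$ steps, and a popular page may transmit
throughout. Push methods \cite{ACL} and their combinations with random walks
\cite{WGWZ} control the total work. In fact, pushing only residuals above
$\eps m/n$ takes at most $n/(\eps m)$ pushes, but this does not say how they are
spread over the pages. A recent sequential algorithm for personalized PageRank
uses freezing to limit the pushes at each vertex to $O(\log n)$ \cite{BJTWY}.
Running times polynomial in $\log\log n$ are known when any two machines can
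communicate \cite{Luo,LMOS}. Over the links of the web, however, order $\log n$
steps are unavoidable (Proposition~\ref{prop:time}). We know of no earlier
sublogarithmic bound for the busiest page in this setting.

We show that $O(\log\log n)$ transmissions per page suffice, with high
probability and on every web, if the pages share a clock and the links are
reliable (Theorem~\ref{thm:main}). The algorithm is the power method with three
modifications. First, at time $k$ each page rounds its value at random to a
multiple of $(1-m)^k$, and zero is conveyed by silence. Pages with small values
therefore start to transmit late. Second, a page terminates once its value is a
large multiple of this unit. Pages with large values therefore stop early.
Third, each page has a budget, beyond which it withholds small multiples. This
makes the bound hold for all pages at once.

Several ingredients come from earlier work. Freezing the large entries under a
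falling threshold is the threshold decay method of \cite{GNY}, which rests on
the same kind of inequality as in \cite{IT}. In \cite{FGY}, the small entries
are in addition kept inactive until they are needed. That algorithm is
centralized, treats symmetric systems, and predicts the small entries by a graph
cover. Unbiased sampling of small entries in matrix iterations is used in
\cite{LW,AGP}, and quantizers with shrinking steps are standard in control
\cite{BL}. Our contribution is the combination, in which sampling takes the
place of prediction on an arbitrary directed graph, together with its analysis.
The main difficulty is that termination and withholding both depend on the
rounding errors.

The paper proceeds as follows. Section~\ref{sec:problem} states the problem.
The algorithm and the main result are in Section~\ref{sec:alg}. In
Section~\ref{sec:async}, we show that the best schedule for asynchronous
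iteration from zero has a worst-case cost of the same order $\log\log n$.
Section~\ref{sec:det} shows that a deterministic protocol with our running time
needs $\Omega(\log n/\log\log n)$ transmissions. Open questions are given in
Section~\ref{sec:concl}, and two proofs are in the Appendix.

\medskip\noindent
\emph{Notation}: Inequalities and absolute values for vectors and matrices are
understood entry by entry. We write $\one$ for the vector of ones and $e_i$ for
the $i$th unit vector. A stochastic matrix is nonnegative and has column sums
equal to 1. Empty sums are zero.

\section{The PageRank problem and the communication model}\label{sec:problem}

A web is a directed graph on the pages $1,\ldots,n$, where $n\geq2$, without
self-loops. As in \cite{IT}, each page $j$ has $n_j\geq1$ outgoing links. The
link matrix $A$ has $a_{ij}=1/n_j$ if $j$ links to $i$, and $a_{ij}=0$
otherwise, so it is stochastic. Given $m\in(0,1)$, let
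\[
 c:=1-m,\qquad \gamma:=\ln(1/c)\geq m,\qquad L:=\gamma^{-1}\ln n.
\]
The PageRank vector is the solution of
\begin{equation}\label{eq:pr}
 x^*=cAx^*+\frac mn\one .
\end{equation}
It satisfies $\one^Tx^*=1$, $x^*\geq(m/n)\one$, and $cAx^*\leq x^*$.

\begin{definition}\label{def:protocol}
In a \emph{protocol}, page $i$ initially knows $n$, $m$, $\eps$, its index, and
the $i$th row and column of $A$. At each time $k=0,1,\ldots$, it may make a
\emph{transmission}. This is a single message, which all pages that $i$ links to
receive at time $k+1$. The protocol attains \emph{accuracy $\eps$ by time $T$}
if by then each page $i$ has output a number $z_i$ with
$|z_i-x_i^*|\leq\eps x_i^*$.
\end{definition}

A bound on the transmissions of each page is thus a bound on the messages
carried by each link. Listening and local computation are not counted.

In the lower bounds, we measure values in units of $m/n$. We reserve two pages
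that link to each other and call one of them the \emph{sink}. A page whose links
are not specified links to the sink. If every page has one outgoing link, then
by \eqref{eq:pr} a page $i$ lying on no cycle has the value
\begin{equation}\label{eq:dist}
 \sum_{j}c^{\,\mathrm{dist}(j,i)},
\end{equation}
where $j$ ranges over the pages from which $i$ can be reached, including $i$.

The next result shows that about $L$ steps are necessary.

\begin{proposition}\label{prop:time}
Fix $m$ and let $n$ be sufficiently large. Suppose that on every web with $n$
pages, a possibly randomized protocol attains accuracy $1/2$ by time $T$ with
probability greater than $1/2$. Then $T\geq L-\gamma^{-1}\ln(8/m)-2$.
\end{proposition}

\begin{proof}
Take a directed path with $q:=\lfloor L-\gamma^{-1}\ln(8/m)\rfloor-1$ links. Let
$\lceil n/2\rceil$ other pages link either all to the sink or all to the first
page of the path. By \eqref{eq:dist}, the last page of the path has value at
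most $1/m$ in the first web and at least $4/m$ in the second. No output is
accurate for both. Before time $q$, the information at this page has the same
distribution in the two webs. Hence $T\geq q$.
\end{proof}

\section{A randomized algorithm with update termination}\label{sec:alg}

\subsection{The update scheme}

Let $\eps\in(0,1)$. All parameters are expressed through one integer $H$:
\begin{equation}\label{eq:par}
\begin{gathered}
 H:=\Bigl\lceil\frac{1000\ln n}{m^2\eps}\Bigr\rceil,\qquad
 Q:=4H^4,\qquad \Lambda:=H^{13},\\
 K:=\lceil 9\gamma^{-1}\ln H\rceil,\qquad
 T:=\lceil\gamma^{-1}\ln(2\Lambda n/m)\rceil .
\end{gathered}
\end{equation}
Here $\Lambda$ is the termination level, $K$ is the budget, and $Q$ is the level
from which the budget is ignored. Since $H\geq(26/m)^2$ and $\ln H\leq\sqrt H$,
we have
\begin{equation}\label{eq:TH}
 T\leq 1+\frac{\ln(2n/m)}{m}+\frac{13\ln H}{m}
  \leq\frac{5\ln n}{m^2}+\frac H2\leq H .
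\end{equation}

The \emph{random rounding} of a number $t\geq0$ equals $\lfloor t\rfloor+1$ with
probability $t-\lfloor t\rfloor$, and $\lfloor t\rfloor$ otherwise. Each
rounding uses fresh, independent randomness. We denote by $w_i(k)$ the public
value of page $i$, that is, the value used by the pages it links to.

\begin{algorithm}\label{alg}
Page $i$ starts with $x_i(0)=w_i(0)=0$. At each time $k=1,\ldots,T$, unless it
has terminated, it performs the following steps.
\begin{enumerate}
\item[1)] Compute
\[
 \bar x_i(k):=c\sum_j a_{ij}w_j(k-1)+\frac mn .
\]
Let $N_i(k)$ be the random rounding of $c^{-k}\bar x_i(k)$, and set
$x_i(k):=c^kN_i(k)$.
\item[2)] Transmit $N_i(k)$ if $N_i(k)\geq Q$, or if $N_i(k)\geq1$ and the page
has so far made fewer than $K$ transmissions. Set $w_i(k):=x_i(k)$ if a
transmission is made, and $w_i(k):=0$ otherwise.
\item[3)] If $N_i(k)\geq\Lambda$, output $z_i:=x_i(k)$, set $w_i(\ell):=z_i$ for
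all $\ell>k$, and terminate.
\end{enumerate}
\end{algorithm}

The receivers can reconstruct the public values. A message of size at least
$\Lambda$ announces termination, and silence before termination means zero.

\begin{example}
Let pages 1 and 2 link to each other, and let all other pages link to page~1.
Fix $m$ and $\eps$. The pages $j\geq3$ have the small value $m/n$, but together
they raise $x_1^*$ to about $c/(1+c)$. Rounding their values down would hide
this contribution until time about $L$. Under random rounding, as long as
$c^k>m/n$, about $mc^{-k}$ of them have $N_j(k)=1$ on average, and each such
unit is worth $c^k$. Page~1 thus receives a growing sample. By
Theorem~\ref{thm:main} below, with high probability it terminates after
$O(\ln\ln n)$ steps with an accurate value. The expected number of pages that
have transmitted within that many steps is only $(\ln n)^{O(1)}$.
\end{example}

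\subsection{Propagation of errors}

For the analysis, we let terminated pages continue to carry out Step~1. This has
no effect on $w$. Let $\xi(k):=x(k)-\bar x(k)$ be the rounding error. Given the
past up to time $k-1$, its entries are independent and have mean zero. Moreover,
$|\xi_i(k)|\leq c^k$, and the conditional variance of $\xi_i(k)$ is at most
$c^k\bar x_i(k)$.

The set of terminated pages is random, so we partition the pages by a
deterministic rule instead. Call page $i$ \emph{large at time $k$} if
$x_i^*\geq\Lambda c^k/3$, and \emph{small} otherwise. A large page stays large.
Let $P_k$ be the diagonal matrix with entry 1 for the pages that are small at
time $k$ and entry 0 for the others. Define
\[
 \Phi(k,\ell):=(cAP_{k-1})\cdots(cAP_\ell)\quad(\ell<k),\qquad\Phi(k,k):=I.
\]
These matrices are deterministic, and $0\leq\Phi(k,\ell)\leq(cA)^{k-\ell}$.
Hence, for $f\in[0,1]^n$,
\begin{equation}\label{eq:Phi}
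 0\leq f^T\Phi(k,\ell)\leq c^{k-\ell}\one^T,\qquad \Phi(k,\ell)x^*\leq x^* .
\end{equation}

Let $u(k):=P_k(x(k)-w(k))$, and define $h(0):=0$ and
\begin{equation}\label{eq:h}
 h(k+1):=cA\bigl[P_kh(k)+(I-P_k)(w(k)-x^*)\bigr].
\end{equation}
By \eqref{eq:pr} and Step~1,
\[
 x(k+1)-x^*=cAP_k\bigl(x(k)-x^*-u(k)\bigr)+cA(I-P_k)(w(k)-x^*)+\xi(k+1).
\]
Since $x(0)=u(0)=0$, iteration gives
\begin{equation}\label{eq:dec}
 x(k)-x^*=-\Phi(k,0)x^*+h(k)+\sum_{\ell=1}^{k}\Phi(k,\ell)\xi(\ell)
          -\sum_{\ell=1}^{k-1}\Phi(k,\ell)u(\ell).
\end{equation}
The four terms are due to the initial state, the large pages, the rounding, and
the withheld values. By \eqref{eq:Phi}, the entries of the first term are at
most $c^k$ in magnitude. The next three lemmas treat the others.

Set $\eps_k:=4k/H^2$. By \eqref{eq:TH}, we have
$\eps_k\leq4/H\leq\min\{\eps,1/2\}$ for $k\leq T$. We call time $k$
\emph{regular} if
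\begin{enumerate}
\item[(a)] no page that is small at time $k$ has terminated by time $k$, and
\item[(b)] each page $i$ that is large at time $k$ satisfies
$|w_i(k)-x_i^*|\leq\eps_kx_i^*$.
\end{enumerate}
Time 0 is regular, because all pages are then small. At a regular time $k$, we
have $u(k)\geq0$ by (a).

The first lemma is a time-varying form of the inequality in
\cite[Section~6]{IT}.

\begin{lemma}\label{lem:h}
Let $1\leq k\leq T$. If all times before $k$ are regular, then
$|h(k)|\leq\eps_{k-1}x^*$ and
\begin{equation}\label{eq:xbar}
 \bar x(k)\leq\frac32x^*+\sum_{\ell=1}^{k-1}\Phi(k,\ell)\xi(\ell).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\ell<k$ and $|h(\ell)|\leq\eps_\ell x^*$, which is true for
$\ell=0$. By (b), the bracket in \eqref{eq:h} at time $\ell$ is at most
$\eps_\ell x^*$ in magnitude. Thus
$|h(\ell+1)|\leq\eps_\ell\,cAx^*\leq\eps_\ell x^*$, and the first claim follows
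by induction. For \eqref{eq:xbar}, subtract $\xi(k)$ from \eqref{eq:dec}, use
$h(k)\leq x^*/2$, and omit the first and last terms, which are nonpositive.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $1\leq k\leq T$, and let $f\in[0,1]^n$ be deterministic. There is an event
$\mathcal G(f,k)$ of probability at least $1-2e^{-H}$ on which the following
holds. If all times before $k$ are regular, then
\begin{align}
 \Bigl|f^T\sum_{\ell=1}^k\Phi(k,\ell)\xi(\ell)\Bigr|
   &\leq 2H^{-2}f^Tx^*+2H^4c^k,\label{eq:noise}\\
 f^Tx(k)&\leq 2f^Tx^*+2H^4c^k.\label{eq:upper}
\end{align}
\end{lemma}

The proof is a martingale argument, given in Appendix~\ref{app:noise}. We apply
the lemma to the vectors
\[
 f_{i,k,\ell}:=c^{\ell-k}\,\Phi(k,\ell)^Te_i ,
\]
which lie in $[0,1]^n$ by \eqref{eq:Phi}. Note that $f_{i,k,k}=e_i$. Let
$\mathcal G$ be the intersection of the events $\mathcal G(f_{i,k,\ell},r)$ over
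all pages $i$ and all $1\leq r\leq\ell\leq k\leq T$. It fails with probability
at most
\begin{equation}\label{eq:union}
 2nH^3e^{-H}\leq ne^{-H/2}\leq1/n .
\end{equation}

It remains to bound the withheld values. They cause a bias, and the pages that
exhaust their budgets are selected by the earlier rounding errors. The key
observation is that such a page must have transmitted at least $K$ steps
earlier, when the rounding unit was much larger. We charge the withheld value to
that transmission.

\begin{lemma}\label{lem:drop}
Let $1\leq k\leq T$. On $\mathcal G$, if all times before $k$ are regular, then
\[
 0\leq\sum_{\ell=1}^{k-1}\Phi(k,\ell)u(\ell)\leq H^{-2}x^*+8H^{10}c^k\one .
\]
\end{lemma}

\begin{proof}
Let $\ell<k$. We know that $u(\ell)\geq0$. If $u_j(\ell)>0$, then page $j$ is
small and has not terminated, and it is silent although $N_j(\ell)\geq1$. By
Step~2, $u_j(\ell)<Qc^\ell$, and the page has made at least $K$ earlier
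transmissions. The first of them took place at a time $r\leq\ell-K$ with
$N_j(r)\geq1$. Therefore
\[
 u(\ell)\leq Qc^\ell\sum_{r=1}^{\ell-K}N(r)=Q\sum_{r=1}^{\ell-K}c^{\ell-r}x(r).
\]
Apply \eqref{eq:upper} at the times $r$ with $f=f_{i,k,\ell}$. Since
$c^{k-\ell}f^Tx^*\leq x_i^*$ by \eqref{eq:Phi}, we obtain
\[
 e_i^T\Phi(k,\ell)u(\ell)
 \leq Qc^{k-\ell}\sum_{r=1}^{\ell-K}c^{\ell-r}\bigl(2f^Tx^*+2H^4c^r\bigr)
 \leq\frac{2Qc^K}{m}\,x_i^*+2QH^5c^k .
\]
There are at most $H$ values of $\ell$. With $Q=4H^4$, $c^K\leq H^{-9}$, and
$1/m\leq H$, the sum over $\ell$ is at most $8H^{-3}x_i^*+8H^{10}c^k$. The claim
follows because $H\geq8$.
\end{proof}

\subsection{Accuracy and number of transmissions}

Combining the three lemmas gives the main result.

\begin{theorem}\label{thm:main}
Let $m,\eps\in(0,1)$, and run Algorithm~\ref{alg} with the parameters
\eqref{eq:par} on any web with $n\geq2$ pages. With probability at least
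$1-1/n$, the following hold for all pages $i$ simultaneously.
\begin{enumerate}
\item[(i)] Page $i$ terminates by the time
$T_i:=\lceil\gamma^{-1}\ln(2\Lambda/x_i^*)\rceil\leq T$, and
$|z_i-x_i^*|\leq\eps x_i^*$.
\item[(ii)] It makes at most $19\gamma^{-1}\ln H+3$ transmissions.
\item[(iii)] Each of its messages is a positive integer of size at most
$5H^{13}/c$.
\end{enumerate}
In particular, for fixed $m$ and $\eps$, each page makes $O(\ln\ln n)$
transmissions of $O(\ln\ln n)$ bits, and $T=L+O(\ln\ln n)$.
\end{theorem}

\begin{proof}
By \eqref{eq:union}, it is enough to work on $\mathcal G$. We first show by
induction that all times $k\leq T$ are regular. Suppose that all times before
$k\geq1$ are regular. Substitute Lemmas~\ref{lem:h}--\ref{lem:drop} into
\eqref{eq:dec}, taking $f=e_i$ in \eqref{eq:noise}. Since
$1+2H^4+8H^{10}\leq9H^{10}$, this gives
\[
 |x_i(k)-x_i^*|\leq(\eps_{k-1}+3H^{-2})x_i^*+9H^{10}c^k .
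\]
If page $i$ is large at time $k$, then
$9H^{10}c^k\leq27H^{-3}x_i^*\leq H^{-2}x_i^*$. Hence
\begin{equation}\label{eq:large}
 |x_i(k)-x_i^*|\leq\eps_kx_i^*\quad\text{for every page $i$ large at time $k$.}
\end{equation}

To check (a), let page $i$ be small at time $k$. It was small at time $k-1$ and
so had not terminated. By \eqref{eq:upper},
$N_i(k)\leq2\Lambda/3+2H^4<\Lambda$, so it does not terminate at time $k$.

To check (b), let page $i$ be large at time $k$. If it terminated at a time
$\ell<k$, then it was large at time $\ell$ by (a), and
$|w_i(k)-x_i^*|=|w_i(\ell)-x_i^*|\leq\eps_\ell x_i^*$. Otherwise,
\eqref{eq:large} gives $N_i(k)\geq\Lambda/6\geq Q$. The page then transmits
regardless of its budget, so $w_i(k)=x_i(k)$, and (b) follows from
\eqref{eq:large}. This completes the induction.

(i) We have $T_i\leq T$ because $x_i^*\geq m/n$. At $k=T_i$, we have
$x_i^*\geq2\Lambda c^k$, and \eqref{eq:large} gives $N_i(k)\geq\Lambda$. Thus
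page $i$ terminates by time $T_i$. It is large when it terminates, by (a), and
its output is accurate, by (b).

(ii) Each transmission after the first $K$ takes place at a time $k\leq T_i$
with $N_i(k)\geq4H^4$. By \eqref{eq:upper}, this requires $x_i^*\geq H^4c^k$.
Therefore
\[
 \gamma^{-1}\ln(H^4/x_i^*)\leq k<\gamma^{-1}\ln(2\Lambda/x_i^*)+1 .
\]
There are at most $\gamma^{-1}\ln(2H^9)+2$ such integers. Adding
$K\leq9\gamma^{-1}\ln H+1$ gives the bound.

(iii) For $k\leq T_i$, we have $x_i^*<2\Lambda c^{k-1}$. By \eqref{eq:upper},
$N_i(k)\leq4\Lambda/c+2H^4\leq5\Lambda/c$.
\end{proof}

We add three remarks. First, a page may halt whenever it is about to violate
(ii) or (iii). These bounds then hold on every run, and the probability of
success is still at least $1-1/n$. Second, by Proposition~\ref{prop:time}, for
fixed $m$ and $\eps\leq1/2$ the running time is within $O(\ln\ln n)$ steps of
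the worst-case optimum. Third, the constants were chosen to keep the proof
short. With them, the improvement over the power method is asymptotic, and we do
not claim a saving for webs of practical size.

\section{Comparison with asynchronous iteration}\label{sec:async}

One may also try to save transmissions by scheduling exact updates well.
Consider asynchronous iteration \cite{BT} (see also \cite[Section~7]{IT}) in its
affine form, started from $w(0)=0$:
\begin{equation}\label{eq:async}
 w_i(k+1)=\begin{cases}
   c\,(Aw(k))_i+m/n&\text{if page $i$ updates at time $k$},\\
   w_i(k)&\text{otherwise}.
 \end{cases}
\end{equation}
Each update costs one transmission. This class contains the Jacobi and
Gauss--Seidel iterations. It also describes the schemes of \cite{SI} in which a
page passes on its whole residual, with $w_i$ the total that page $i$ has passed
on. By induction,
\begin{equation}\label{eq:mono}
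 w(k)\leq w(k+1)\leq cAw(k)+(m/n)\one\leq x^* .
\end{equation}

Let $K^*(n)$ be the least integer with the following property: Every web with
$n$ pages has a finite schedule, with at most $K^*(n)$ updates per page, that
ends with $w\geq(1-\eps)x^*$. The schedule may depend on the whole web and may
be arbitrarily long.

\begin{theorem}\label{thm:async}
For fixed $m\in(0,1)$ and $\eps\in(0,1/4]$, as $n\to\infty$,
\[
 \frac{\ln\ln n}{3\gamma}-O(1)\leq K^*(n)\leq\frac{2\ln\ln n}{\gamma}+O(1).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $v$ solve $v=\sqrt c\,Av+(m/n)\one$. Then $v\geq x^*$,
$cAv\leq\sqrt c\,v$, and $\one^Tv=1+\sqrt c\leq2$. Set
$T':=\lceil2\gamma^{-1}\ln(4n/(m\eps))\rceil$ and $\delta:=\eps/(2T')$. Let page
$i$ update at the times $0\leq k<T'$ for which
\begin{equation}\label{eq:window}
 \delta x_i^*<c^{k/2}v_i<c^{-1/2}x_i^* .
\end{equation}
There are at most $2\gamma^{-1}\ln(1/\delta)+2$ such times. We claim that
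\[
 x^*-w(k)\leq c^{k/2}v+k\delta x^*,\qquad0\leq k\leq T'.
\]
This holds for $k=0$. Assume it for $k$, and consider the error of page $i$ at
time $k+1$. If the page updates, the error is
$c\,(A(x^*-w(k)))_i\leq c^{(k+1)/2}v_i+k\delta x_i^*$. If the left inequality in
\eqref{eq:window} fails, the error is unchanged and at most
$(k+1)\delta x_i^*$. If the right inequality fails, the error is at most
$x_i^*\leq c^{(k+1)/2}v_i$. This proves the claim. At $k=T'$, the error is at
most $m\eps/(2n)+\eps x_i^*/2\leq\eps x_i^*$.

\emph{Lower bound.} Let $d:=\lceil1/m\rceil\geq2$ and
$J:=\lfloor\ln n/(2\ln(6/c))\rfloor$. Take $J$ hubs, each with $d$ outgoing
links. Hub $j$ links to $d-1$ satellites of its own, which link back to it, and
to hub $j+1$ (to the sink if $j=J$). The remaining $F:=n-dJ-2$ pages link to
hub~1. In units of $m/n$, the values of the hubs satisfy
\[
 X_j=gX_j+\beta+\frac cdX_{j-1},\qquad
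 g:=\frac{c^2(d-1)}{d},\quad\beta:=1+c(d-1),\quad X_0:=dF .
\]
We have $g\geq c^3$ and $1\leq d(1-g)\leq3md\leq6$. Thus $t:=c/(d(1-g))$ lies in
$[c/6,c]$, and
\[
 X_J=t^JX_0+R,\qquad R:=\frac{\beta}{1-g}\sum_{j=0}^{J-1}t^j\leq\frac{d^2}{m}.
\]
For large $n$, we have $X_0\geq n$ and $t^J\geq n^{-1/2}$, so
$t^JX_0\geq X_J/2$.

Take a schedule with at most $\kappa$ updates per page. Let $W_j$ be the final
value of hub $j$, and let $W_0:=X_0$. By \eqref{eq:mono}, while hub $j$ holds
the value $y$, each of its satellites holds at most $1+cy/d$. An update
therefore takes the hub from $y$ to at most $gy+\beta+(c/d)W_{j-1}$. Starting
from $y=0$, we obtain
\[
 W_j\leq(1-g^\kappa)\Bigl(tW_{j-1}+\frac{\beta}{1-g}\Bigr),
 \qquad\text{and so}\qquad W_J\leq(1-g^\kappa)^Jt^JX_0+R .
\]
It follows that $X_J-W_J\geq\frac12(1-e^{-Jg^\kappa})X_J$. Accuracy
$\eps\leq1/4$ thus requires $Jc^{3\kappa}\leq Jg^\kappa\leq\ln2$. Hence
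$\kappa\geq(\ln J)/(3\gamma)$.
\end{proof}

Algorithm~\ref{alg} therefore attains, with local information only, the same
order as the best schedule designed with full knowledge of the web. The chain of
hubs also explains this order. Relative errors accumulate over order $\ln n$
stages, so a typical stage needs precision of order $1/\ln n$. Note that
Theorem~\ref{thm:async} concerns the class \eqref{eq:async} only, which does not
contain Algorithm~\ref{alg}.

\section{Deterministic protocols}\label{sec:det}

The schedule \eqref{eq:window} is deterministic, but it depends on $x^*$. We now
show that without such knowledge, a fast deterministic protocol must transmit
often. The result covers all deterministic protocols in the sense of
Definition~\ref{def:protocol}, with no limit on message length or local
computation.

\begin{theorem}\label{thm:det}
For each $m\in(0,1)$, there is $n_0$ such that the following holds for all
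$n\geq n_0$ and $s\geq0$. Suppose that a deterministic protocol attains accuracy
$1/2$ by time $L+s$ on every web with $n$ pages. Then on some such web, some
page makes at least
\[
 \Bigl\lfloor\frac{L}{4\lceil s+3\gamma^{-1}\ln\ln n\rceil}\Bigr\rfloor
\]
transmissions.
\end{theorem}

The proof is in Appendix~\ref{app:det}. Its idea is that a page cannot tell how
many other pages are in the same situation. If it delays an increase of its
value to save a transmission, then many pages can be made to do so together, and
their combined contribution arrives too late.

For fixed $m$ and $\eps\leq1/2$, Algorithm~\ref{alg} has $s=O(\ln\ln n)$. At
this running time, deterministic protocols need $\Omega(\ln n/\ln\ln n)$
transmissions, while $O(\ln\ln n)$ suffice with randomization.

\section{Conclusion}\label{sec:concl}

We have quantified the saving that update termination makes possible. For fixed
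$m$ and fixed relative accuracy, and with a common clock and reliable links,
termination and random rounding together reduce the load of the busiest page to
$O(\log\log n)$ transmissions in almost optimal time. Three questions remain
open. We have not shown that every randomized protocol needs order $\log\log n$
transmissions. Theorem~\ref{thm:det} gives no growing lower bound for
deterministic protocols that are slower by a constant factor. Finally, our
algorithm relies on the clock and on reliable links to interpret silence, and it
would be useful to remove these assumptions.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

We use an exponential supermartingale, as in \cite{Fre}. Let $M_0:=0$, and for
$1\leq\ell\leq k$ let
\[
 M_\ell:=\sum_{r=1}^{\ell}f^T\Phi(k,r)\xi(r),\qquad
 S_\ell:=f^T\Phi(k,\ell)\bar x(\ell)\geq0 .
\]
Condition on the past up to time $r-1$, which determines $S_r$. The increment
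$M_r-M_{r-1}$ equals $\sum_jg_j\xi_j(r)$, where $g^T:=f^T\Phi(k,r)$. By
\eqref{eq:Phi}, we have $0\leq g_j\leq c^{k-r}$. The summands are thus
independent, have mean zero, and are at most $c^k$ in magnitude. Their variances
add up to at most
\[
 \sum_jg_j^2c^r\bar x_j(r)\leq c^kS_r .
\]
Let $\theta:=H^{-3}$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, each of the two
processes
\[
 \exp\Bigl(\pm\theta c^{-k}M_\ell-\theta^2c^{-k}\sum_{r=1}^{\ell}S_r\Bigr),
 \qquad0\leq\ell\leq k,
\]
is a nonnegative supermartingale starting from 1. By the maximal inequality,
such a process ever exceeds $e^H$ with probability at most $e^{-H}$. Let
$\mathcal G(f,k)$ be the event that neither does. On this event,
\begin{equation}\label{eq:ville}
 |M_\ell|\leq H^{-3}\sum_{r=1}^{\ell}S_r+H^4c^k,\qquad0\leq\ell\leq k .
\end{equation}

So far, regularity has not been used. Now suppose that all times before $k$ are
regular. Multiply \eqref{eq:xbar} at time $r\leq k$ by $f^T\Phi(k,r)$. Using
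$\Phi(k,r)\Phi(r,\ell)=\Phi(k,\ell)$ and \eqref{eq:Phi}, we get
$S_r\leq\frac32f^Tx^*+M_{r-1}$. Let $M^*:=\max_{\ell\leq k}|M_\ell|$. Since
$k\leq H$, \eqref{eq:ville} gives
\[
 M^*\leq H^{-2}\Bigl(\frac32f^Tx^*+M^*\Bigr)+H^4c^k .
\]
As $H^{-2}\leq1/4$, this yields $M^*\leq2H^{-2}f^Tx^*+2H^4c^k$, which proves
\eqref{eq:noise}. Finally, adding $\xi(k)$ to \eqref{eq:xbar} shows that
$f^Tx(k)\leq\frac32f^Tx^*+M_k$, and \eqref{eq:upper} follows. \qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

Let $D:=\lceil s+3\gamma^{-1}\ln\ln n\rceil$ and $J:=\lfloor L/(4D)\rfloor$. We
may assume $J\geq1$. Suppose, for a contradiction, that on every web each page
makes fewer than $J$ transmissions. Set
\[
 \rho:=c^{-D}\geq(\ln n)^3,\qquad F_a:=\lceil\rho^{2a}\rceil\quad(1\leq a\leq J).
\]
Note that $JD\leq L/4$, and so $\rho^{2J}\leq\sqrt n$. Below, ``for large $n$''
refers to a bound that depends only on $m$. Every page will have exactly one
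outgoing link, and values are in units of $m/n$.

\medskip\noindent
\emph{Step 1: A page that delays information.}
We form a \emph{module} from any unused pages. It has a \emph{relay}, which
links to a \emph{buffer}. For each $a=1,\ldots,J$, it has a directed path with
$aD$ links that ends at the relay; these paths are otherwise disjoint. For each
$a$, it also has a \emph{pool} of $F_a$ pages without incoming links. According
to a bit $\omega_a$, the pages of this pool all link to the first page of path
$a$ (if $\omega_a=1$) or all link to the sink (if $\omega_a=0$). No other links
enter the module.

Messages travel only along the links. The transmissions of the relay are
therefore determined by the module and its bits. They do not depend on the rest
of the web or on where the buffer links. Moreover, its transmissions before time
$aD$ do not depend on $\omega_a,\ldots,\omega_J$.

Try to choose $\omega_1,\omega_2,\ldots$ in turn so that, for each $a$, the
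relay transmits at some time in $[aD,(a+1)D)$. Whether it does so depends only
on $\omega_1,\ldots,\omega_a$. The relay makes fewer than $J$ transmissions, so
there is a first $a\leq J$ at which neither value of $\omega_a$ succeeds. Call
$a$ the \emph{level} of the module. Keep the chosen bits
$\omega_1,\ldots,\omega_{a-1}$, and leave $\omega_a$ free. The transmissions of
the relay before time $(a+1)D$ are then the same for both values of $\omega_a$.

Set the later bits to 0. Their pools are now disconnected from the module, and
we return them to the unused pages. For large $n$, the number of pages left in
the module is at most
\[
 2+J^2D+\sum_{a'\leq a}F_{a'}\leq2+L^2+4\rho^{2a-2}+F_a\leq2F_a .
\]
The same estimate shows that at most $2F_J\leq4\sqrt n$ pages are needed during
the construction.

\medskip\noindent
\emph{Step 2: Two webs with different values.}
Build disjoint modules until they first contain at least $n/2$ pages. For some
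level $a$, the modules of that level contain at least $n/(2J)$ pages. Their
number $\nu$ thus satisfies $\nu F_a\geq n/(4J)$. Let
\[
 \ell:=\lfloor L-\gamma^{-1}\ln(32J/m)\rfloor,\qquad q:=\ell-aD-3 .
\]
For large $n$, we have $0\leq q\leq L$. From the unused pages, form a path with
$q$ links, and call its last page $i$. Let the buffers of the $\nu$ modules link
to its first page. Consider the web $G_0$ in which $\omega_a=0$ in all these
modules, and the web $G_1$ in which $\omega_a=1$ in all of them. In both webs,
the free bits of the other modules are 0.

In $G_1$, the pools of index $a$ in these modules are at distance $\ell$ from
$i$. By \eqref{eq:dist}, the value of $i$ in $G_1$ exceeds that in $G_0$ by
\[
 \Delta:=\nu F_ac^\ell\geq\max\bigl\{8/m,\ \nu c^{q+3}\rho^a\bigr\}.
\]
We next bound the value of $i$ in $G_0$. The final path contributes at most
$1/m\leq\Delta/8$. In each of the $\nu$ modules, the buffer, the relay, and the
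$J$ paths contribute at most $c^q(2+J/m)$. The pools of smaller index contribute
at most $c^q\sum_{a'<a}F_{a'}\rho^{-a'}\leq4c^q\rho^{a-1}$. The modules together
thus contribute at most
\[
 \frac{6+J/m}{c^3\rho}\,\Delta\leq\frac\Delta8
\]
for large $n$, because $J\leq L$ and $\rho\geq(\ln n)^3$. The value of $i$ in
$G_0$ is therefore at most $\Delta/4$, and its value in $G_1$ is at least five
times as large. No output has relative error at most $1/2$ in both webs.

\medskip\noindent
\emph{Step 3: The difference arrives too late.}
The $\nu$ relays make the same transmissions in $G_0$ and $G_1$ before time
$(a+1)D$. Their buffers and the pages of the final path have the same initial
information in the two webs, and page $i$ is $q+2$ links from the relays. Hence
page $i$ has the same information in both webs at all times before
\[
 (a+1)D+q+2=\ell+D-1
 \geq L+s+\gamma^{-1}\bigl(3\ln\ln n-\ln(32L/m)\bigr)-2 .
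\]
For large $n$, this exceeds $L+s$. Page $i$ thus gives the same output in both
webs, which contradicts Step~2. \qed

\end{document}
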